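\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\pa}{\partial}
\newcommand{\pb}{\bar\partial}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{Steady States Are the Only Obstruction to Recovering Missing Dynamics from Polynomial Observables of Generically Forced Two-Dimensional Viscous Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closure models with memory presume that the recent history of a few resolved variables determines the missing dynamics. This article gives an exact criterion for such recovery in the Navier--Stokes and viscous barotropic equations on the two-dimensional torus, at any viscosity, for a Baire-generic smooth steady force. The resolved variable may be any nonconstant polynomial map of finitely many Fourier coefficients, and it may be chosen after the force. Near the global attractor, its finely sampled history determines the whole velocity field, with Lipschitz dependence and with memory fading at every exponential rate, if and only if it separates the steady states and detects every eigenvector of the linearizations at them. Periodic and chaotic motions impose no further condition. For generic forces, each single Fourier coefficient of a mean-zero flow passes this test, and so does the damped zonal mean flow over a zonally varying trigonometric topography. One prescribed mode is therefore generically determining, however large the Grashof number. The proof shows that the Reynolds stresses of weak, high-frequency steady forces imitate every local polynomial stress. The constants are not explicit.
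\end{abstract}

\section{Introduction}

A closure model replaces the unresolved part of a dynamical system by a function of available quantities. Harlim, Jiang, Liang and Yang \cite{HJLY} proposed to learn this function from the last $m+1$ values of the resolved variables and of the missing term in their equation. The method succeeds numerically under very severe truncations. In one experiment a barotropic flow is reduced to a single number, its zonal mean. Their error analysis assumes that the remainder caused by finite memory is zero or small, and that the closure is Lipschitz. This leaves a basic question. Can the history of one or a few prescribed modes really contain the rest of a fluid flow, and contain it stably?

Two lines of work bear on this question. The first is the theory of determining modes of Foias and Prodi \cite{FP}. It yields Lipschitz closures with fading memory, see \cite{FJKT} and \cite[Section 3]{KKZ}, provided that so many modes are resolved that viscosity controls the others. The available bounds on their number grow with the Grashof number \cite{JT,CD}. The second is delay embedding \cite{Takens,SYC,Robinson}. In the work closest to ours, Kalantarov, Kostianko and Zelik \cite{KKZ} show that a parabolic equation with finitely many steady states has a single determining functional, and they relate the optimal number of functionals to the set of steady states. Their functional is a generic polynomial of high degree and cannot be prescribed. Navarrete and Viswanath \cite{NV} prescribe the observable, but perturb a finite-dimensional map by arbitrary polynomials. In a closure problem neither freedom exists, since both the observable and the nonlinearity are given.

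In this paper we perturb only the steady force. Theorem~\ref{thm1} provides one residual set of forces for which all polynomial observables of finitely many modes are classified at once. Such an observable recovers the flow, stably and with memory fading at every exponential rate, exactly when it passes a test at the steady states. Theorem~\ref{thm2} shows that a prescribed Fourier coefficient of a mean-zero flow, or the mean flow over topography, generically passes the test. For these viscous flows we thus obtain Lipschitz closures whose finite-memory remainder is exponentially small.

The difficulty is that a steady force acts in the same way on all trajectories and at all times. Moreover, the observed signal is analytic in time and has no direct access to small scales. Our main step shows that changes of the steady force can nevertheless imitate arbitrary local polynomial stresses, up to a change of the unresolved coordinates. The computation is a two-scale expansion of the kind used for eddy viscosity and the anisotropic kinetic alpha effect \cite{DF,FSS}. Its iteration is inspired by the saturation method of control theory \cite{AS}, although here the force is small and steady, and what grows is the degree in the velocity. We then exclude indistinguishable trajectories by a covering argument. It adapts the dimension counts of \cite{SYC} and of attractor theory \cite{Temam} to an attractor that moves with the parameter.

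Section~\ref{sec2} formulates the problem and states the results. Section~\ref{sec3} describes the stresses that a steady force can imitate. Section~\ref{sec4} treats two examples, and Section~\ref{sec5} is a summary. The longer proofs are given in the Appendices.

\section{Recovery of Missing Dynamics from Finite Memory}\label{sec2}

Let $\xi\in\mathbb T^2=(\R/2\pi\mathbb Z)^2$ and $v^\perp=(-v_2,v_1)$. We consider
\begin{equation}\label{eq}
\pa_tv=F_f(v):=f+\nu\nabla^2v-dv-Kv-\Pi\dv(v\otimes v),\qquad
Kv:=\Pi(hv^\perp)+\beta\pa_1\nabla^{-2}v.
\end{equation}
Here $\Pi$ is the $L^2$-orthogonal projection onto the phase space $H$, and $\nabla^{-2}$ vanishes on constants.

\begin{assumption}\label{as}
The viscosity $\nu>0$, the number $\beta\in\R$ and the real trigonometric polynomial $h$ are fixed, and one of the following holds.
\begin{itemize}
\item[\rm(Z)] $H$ consists of the divergence-free $L^2$ fields with zero mean, and $d\ge0$.
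\item[\rm(M)] $H$ consists of the divergence-free $L^2$ fields with mean parallel to $e_1=(1,0)$, $d>0$, and $\pa_1h\not\equiv0$.
\end{itemize}
\end{assumption}

Case (Z) with $h=\beta=d=0$ is the Navier--Stokes system. We write $\ip{\cdot}{\cdot}$ for the averaged $L^2$ pairing, extended bilinearly to complex fields. The Sobolev spaces associated with $H$ are $H^s$, with norms $\|\cdot\|_s$. The force is independent of time and lies in the Fr\'echet space $H^\infty=\bigcap_sH^s$. A \emph{residual} set is one containing a countable intersection of open dense subsets of $H^\infty$. Let $S^t$ be the semiflow, $\A_f$ its global attractor, and
\[
L_uw:=-DF_f(u)w=-\nu\nabla^2w+dw+Kw+\Pi\dv(u\otimes w+w\otimes u).
\]

A \emph{resolved variable} is a nonconstant polynomial map $X:H\to\R^r$ that depends on finitely many Fourier coefficients. For solutions $v,v'$ we put $x=X(v)$ and $x'=X(v')$. We say that $X$ \emph{recovers the dynamics} if, for every $\gamma>0$, there are $C,\Delta_0>0$ and an $H^2$-neighborhood $\mathcal V$ of $\A_f$ such that
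\begin{equation}\label{rec}
\|(v-v')(t)\|_2\le C\max_{0\le j\le m}e^{-\gamma j\Delta}\big|(x-x')(t-j\Delta)\big|
+Ce^{-\gamma m\Delta}\|(v-v')(t-m\Delta)\|_2
\end{equation}
for all $0<\Delta\le\Delta_0$, all $m\ge0$, and all solutions that stay in $\mathcal V$ on $[t-m\Delta,t]$.

\subsection{Arbitrary resolved variables}

We say that $X$ \emph{passes the steady-state test} if
\begin{itemize}
\item[(T1)] $X(u)\ne X(v)$ for any two distinct steady states $u,v$;
\item[(T2)] $DX(u)\phi\ne0$ for every steady state $u$ and every complex eigenvector $\phi$ of $L_u$.
\end{itemize}
Condition (T2) is the Hautus observability test of linear control theory \cite{Hautus}.

\begin{theorem}\label{thm1}
Under Assumption~\ref{as}, there is a residual set of forces $f\in H^\infty$ for which the following holds for every resolved variable $X$. The variable $X$ recovers the dynamics if and only if it passes the steady-state test.
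\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

The residual set does not depend on $X$, and no smallness is required of $f$.

\subsection{A single prescribed mode}

\begin{theorem}\label{thm2}
Under Assumption~\ref{as}, let $X(v)=\ip ve$, where $e\in H$ is any given nonzero trigonometric polynomial in case {\rm(Z)}, and $e=e_1$ in case {\rm(M)}. For a residual set of $f\in H^\infty$, the variable $X$ passes the steady-state test and recovers the dynamics.
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\subsection{Closure models}

For a solution on the attractor, write $x_j=X(v(j\Delta))$ and $\theta_j=\Theta(v(j\Delta))$. Here $\Theta:\A_f\to\R$ is any function that is Lipschitz for $\|\cdot\|_2$. It may be a component of the missing term in the resolved equation, an unresolved mode, or a velocity component at a point.

\begin{corollary}\label{cor}
Suppose that $X$ recovers the dynamics.
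\begin{itemize}
\item[\rm(a)] For any two solutions, $x(t)-x'(t)\to0$ implies $\|v(t)-v'(t)\|_2\to0$ as $t\to\infty$.
\item[\rm(b)] For every $\gamma>0$ there are $C,\Delta_0>0$ with the following property. For all $\Delta\le\Delta_0$ and $m\ge0$ there is a function $\mathcal G_m$, which is $C$-Lipschitz for the norm $|x_{-m:0}|_\gamma=\max_je^{-\gamma j\Delta}|x_{-j}|$, such that every solution on $\A_f$ satisfies
\[
|\theta_{j+1}-\mathcal G_m(x_{j-m:j})|\le Ce^{-\gamma m\Delta}.
\]
In particular, under every invariant measure, the residual $\theta_{j+1}-\mathbb E[\theta_{j+1}\,|\,x_{j-m:j},\theta_{j-m:j}]$ has variance at most $C^2e^{-2\gamma m\Delta}$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Both solutions eventually stay in $\mathcal V$. Fix $m$ with $Ce^{-\gamma m\Delta}<1$ and take the upper limit in \eqref{rec}.

(b) By \eqref{rec}, two solutions on $\A_f$ satisfy $|\theta_1-\theta_1'|\le C|x_{-m:0}-x'_{-m:0}|_\gamma+Ce^{-\gamma m\Delta}$. Take $\mathcal G_m(\mathbf x)=\inf\{\theta_1'+C|\mathbf x-x'_{-m:0}|_\gamma\}$, with the infimum over the solutions $v'$ on $\A_f$. The variance bound follows because conditional expectation minimizes the mean square error.
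\end{proof}

\section{Stresses Imitated by a Steady Force}\label{sec3}

We use the following standard facts. For (F1)--(F3) see \cite{CF,Temam}. The usual proofs apply to \eqref{eq}, because $K$ is skew-symmetric on $H$ and bounded on every $H^s$.

\begin{itemize}
\item[(F1)] The set $\A_f$ consists of the values of the bounded entire solutions, and it attracts every solution in $H^2$. If $f_i\to f$ in $H^\infty$ and $u_i\in\A_{f_i}$, then a subsequence of $u_i$ converges in $H^\infty$ to a point of $\A_f$.
\item[(F2)] Solutions $u$ on $\A_f$, and solutions of $\pa_tw+L_uw=0$, are analytic in time with values in $H^2$. One has $\|\pa_t^ju\|_2\le C_j$, and $\|\pa_t^jw(t)\|_2\le C_j\|w(0)\|_2$ for $\frac12\le t\le1$. The constants depend on $f$ only through a bound for $\|f\|_2$.
\item[(F3)] If $u$ is continuous in $H^2$, the propagator of $\pa_t+L_u$ is bounded on $H^2$, depends continuously on $u$, and is compact at positive times. If $u$ is bounded in $H^{10}$, it is bounded on $H^{-5}$ and maps $H^{-5}$ to $H^{-4}$ at time one, uniformly in $u$.
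\item[(F4)] If $u$ is smooth, $\sigma\in\mathbb C$ and $L_u\phi=\sigma\phi$ with $\phi\ne0$, then $\phi$ does not vanish on any nonempty open set.
\end{itemize}
For (F4), note that $W=(\phi,\curl\phi)$ satisfies $|\nabla^2W|\le C(|W|+|\nabla W|)$. By Aronszajn's theorem \cite{Aronszajn}, such a $W$ is zero if it vanishes on an open set. The difference of two steady states $u,v$ is covered by (F4), since $L_{(u+v)/2}(u-v)=0$.

It is convenient to write a tangent vector $w$ at $u$ as $y=u+\iota w$, where $\iota^2=0$. A differentiable map acts by $R(y)=R(u)+\iota DR(u)w$, and the norms of the two components are added. With this convention, a solution together with a linearized solution is a single solution of \eqref{eq}. Define
\[
\mathcal K_f=\{S^1(u+\iota w):u\in\A_f,\ \|w\|_2\le1\},\qquad |R|_f=\max_{y\in\mathcal K_f}\|R(y)\|_{-5}.
\]
By parabolic smoothing, the sets $\mathcal K_f$ have the compactness property stated in (F1).

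Fix an integer $n\ge1$. A \emph{corrector} is a polynomial map $\Psi$ of finitely many Fourier coefficients, whose values are trigonometric polynomials in the complexification of $H$ with no modes $|l|\le n$. Put
\[
\D_f\Psi(v)=D\Psi(v)F_f(v)+L_v\Psi(v).
\]
Suppose that the force is changed to $f+ag$. To first order in $a$, the variable $v-a\Psi(v)$ then obeys \eqref{eq} with the additional term $a(g-\D_f\Psi)$, and it has the same modes $|l|\le n$ as $v$. This motivates the following definition. For a $C^1$ map $N:H^4\to H^{-5}$, possibly complex valued, let
\[
\mathcal O(N,\eta)=\{f\in H^\infty:\ |g-\D_f\Psi-N|_f<\eta\text{ for some smooth field }g\text{ and corrector }\Psi\}.
\]
These sets are open, by the compactness property of $\mathcal K_f$. We call $N$ \emph{effective} if $\mathcal O(N,\eta)$ is dense for every $\eta>0$. For real $N$ one may take $g$ and $\Psi$ real.

Effective maps form a complex vector space, since finite intersections of open dense sets are dense. This space is closed under conjugation. It is also closed under $C^1$ convergence on bounded subsets of $H^4$, since $\mathcal K_f$ is bounded in $H^4$ locally uniformly in $f$.

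\begin{proposition}\label{prop}
Let Assumption~\ref{as} hold and let $n\ge1$. If $M(\xi,v)$ is a symmetric matrix, polynomial in $v\in\R^2$ with trigonometric polynomial coefficients, then $v\mapsto\Pi\dv M(\cdot,v(\cdot))$ is effective. So is
\begin{equation}\label{point}
v\mapsto\varphi\big(b\cdot v(\xi_0)\big)\,\Pi\dv(E\delta_{\xi_0}),
\end{equation}
for every $\varphi\in C^\infty(\R)$, $b\in\R^2$, $\xi_0\in\mathbb T^2$ and symmetric matrix $E$.
\end{proposition}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The maps \eqref{point} explain Theorem~\ref{thm1}. If $\varphi$ is a narrow bump, the resolved equation receives a short pulse when the velocity at $\xi_0$ crosses a given value. A second trajectory, with a different velocity at $\xi_0$, receives no pulse at that moment. An adjustment of the initial states of comparable size acts too smoothly in time to hide the difference. Only steady states escape this mechanism.

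\section{Examples}\label{sec4}

\subsection{Topographic mean flow interaction}

In case (M), write $v=Ue_1+\nabla^\perp\psi$. The mean flow obeys
\begin{equation}\label{mean}
\dot U=-dU+\ip f{e_1}+\theta,\qquad \theta=\ip v{Ke_1}=-\ip{\pa_1h}{\psi}.
\end{equation}
The field $Ke_1$ has zero mean, and it is nonzero because its curl is $\pa_1h$. This is the first closure problem of the numerical section of \cite{HJLY}, with viscosity and a steady force in place of Galerkin truncation and white noise. The layered topography used there is admissible.

By Theorem~\ref{thm2} and Corollary~\ref{cor}, for generic $f$ the topographic stress $\theta$ is a Lipschitz function of the last $m+1$ samples of $U$, up to an error $Ce^{-\gamma m\Delta}$. The same samples determine the entire eddy field with that accuracy. In this deterministic setting, the memory of $\theta$ is therefore not needed for identifiability.

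\subsection{The Navier--Stokes equations}

Let $h=\beta=d=0$ in case (Z). Intersecting countably many residual sets, we find that for generic $f$ each one of the functionals $\ip v{l^\perp\cos(l\cdot\xi)}$ and $\ip v{l^\perp\sin(l\cdot\xi)}$, $l\ne0$, is determining by itself.

Genericity cannot be omitted. Take a force whose attractor is not a point \cite{Liu}, and apply the scaling $v\mapsto jv(j\xi,j^2t)$, $f\mapsto j^3f(j\xi)$, with an integer $j$. This produces distinct solutions on the attractor whose modes $|l|<j$ all vanish. Estimate \eqref{rec} then fails even if all those modes are resolved.

\section{Summary}\label{sec5}

For two-dimensional viscous flows with a generic steady force, stable recovery from a polynomial observable of finitely many modes is decided at the steady states. One prescribed mode generically suffices, and it admits Lipschitz closures with exponentially small finite-memory error.

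Several questions remain. The constants $C$ and $\Delta_0$ come from compactness, and we do not know how they depend on the Grashof number. Genericity is meant in the sense of Baire, so no particular force is certified. We have not treated Galerkin truncations, nor the long-time behavior of a learned closure that is run on its own output.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{appA}

In all the Appendices we take $\nu=1$, after rescaling time and velocity.

Put $z=v_1+iv_2$, $\bar z=v_1-iv_2$, $\pa=\frac12(\pa_1-i\pa_2)$ and $\pb=\frac12(\pa_1+i\pa_2)$. Incompressibility reads $\pb\bar z=-\pa z$. For a vector $V$, write $V^\pm=V_1\pm iV_2$. A \emph{stress} is a complex symmetric matrix $M$ that is polynomial in $v$ and its space derivatives of order at most two, with trigonometric polynomial coefficients. The map $N[M]=\Pi\dv M$ depends only on
\[
M^\pm=M_{11}-M_{22}\pm2iM_{12},
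\]
and we write $M=(M^+,M^-)$. The conjugate stress is $(\overline{M^-},\overline{M^+})$. We call $M$ effective if $N[M]$ is effective. Stresses that do not depend on $v$ are effective, with $\Psi=0$.

\subsection{The effect of one weak wave}

Fix $f_0\in H^\infty$ and an integer $n_0\ge10$. Let $k$ run through the positive multiples of a nonzero lattice vector, and set
\[
\la=|k|,\qquad \om=(k_1+ik_2)/\la,\qquad \ep=\la^{-n_0},\qquad f_\la=f_0+2\ep\la k^\perp\cos(k\cdot\xi).
\]
Let $A=2\pa\bar z-\frac14\bar z^2$ and $\bar A=2\pb z-\frac14z^2$. Given a stress $M$, define a vector $V$ and a stress $\Sigma$ by
\begin{align}
V^+&=i\om\Big(1-\frac d{\la^2}\Big)+\frac{z+\om^2\bar z}{2\la}
+\frac i{\la^2}\Big[\om^3A+\om\big(\pa z-\tfrac12z\bar z\big)+\om^{-1}\big(\pb z-\tfrac14z^2\big)\Big],\label{V}\\
\Sigma^+&=\delta M^+-\frac{M^+-\om^4M^-}{2\la}
+\frac i{\la^2}\big[\om^{-1}\pb M^++\om^3\pb M^--2\om^5\pa M^-\big],\label{Sp}\\
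\Sigma^-&=\delta M^-+\frac{M^--\om^{-4}M^+}{2\la}
-\frac i{\la^2}\big[\om\pa M^-+\om^{-3}\pa M^+-2\om^{-5}\pb M^+\big].\label{Sm}
\end{align}
Here $V^-$ is obtained from $V^+$ by conjugation followed by $\la\mapsto-\la$, and
\[
\delta M=e^{-ik\cdot\xi}\,DM(v)[Ve^{ik\cdot\xi}].
\]

\begin{lemma}\label{wave}
Let $M=M_\la$ be bounded in a finite-dimensional space of stresses that involve at most first derivatives of $v$. Then there are correctors $\Psi_\la$ such that, as $\la\to\infty$,
\[
\big|N[e^{-ik\cdot\xi}M]-\D_{f_\la}\Psi_\la-\ep N[\Sigma]\big|_{f_\la}=O(\ep\la^{-2}).
\]
If $M$ involves no derivatives of $v$, the error is $O(\ep\la^{-3})$.
\end{lemma}

\begin{proof}
A point of $\mathcal K_{f_\la}$ is the value at $t=1$ of a solution $v$ of \eqref{eq} with coefficients in $\R[\iota]$. All estimates below are uniform over these solutions. They use only polynomial identities and product bounds, so the presence of $\iota$ changes nothing. An \emph{envelope} is a function on $\mathbb T^2\times[\frac34,1]$ each of whose space-time derivatives is bounded uniformly in $\la$. In expansions of envelopes, $O(\la^{-j})$ means $\la^{-j}$ times an envelope.

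\emph{Step 1: the shape of the flow.} For an integer $R\ge2n_0+2$, define
\[
\varpi(l)=\min_{j\in\mathbb Z}\ep^{-|j|}(1+|l-jk|)^R,\qquad \|v\|_{(\alpha)}=\sum_l\varpi(l)^\alpha|\hat v(l)|,\qquad 0\le\alpha\le1.
\]
The weight is submultiplicative, so these are algebra norms. Also $1\le\varpi(l)\le(1+|l|)^R$, and $(1-\nabla^2)^{-1}f_\la$ is bounded in $\|\cdot\|_{(1)}$.

By (F2), $v$ and its time derivatives are bounded in $\|\cdot\|_{(0)}$ on $[\frac12,1]$. Suppose that they are bounded in $\|\cdot\|_{(\alpha)}$ on $[t_0,1]$, where $\alpha\le1-\frac1{2R}$. Apply Duhamel's formula for $\pa_t+1-\nabla^2$ to \eqref{eq} and to its time derivatives, and use
\[
\varpi(l)^{1/(2R)}(1+|l|)\,e^{-t(1+|l|^2)}\le Ct^{-3/4}.
\]
This gives bounds in $\|\cdot\|_{(\alpha+1/(2R))}$ on $[t_0+\frac1{8R},1]$. After $2R$ steps we have bounds in $\|\cdot\|_{(1)}$ on $[\frac34,1]$.

On the band $|l-jk|<\la/2$, with $j\in\{0,\pm1\}$, we have $\varpi(l)\ge c\ep^{-|j|}(1+|l-jk|)^{R-n_0}$. Outside these three bands, $\varpi(l)\ge c\ep^{-2}\la^{-2}(1+|l|)^2$. Since $R$ is arbitrary, splitting $v$ into bands gives
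\begin{equation}\label{shape}
v=u+\ep\widetilde Ve^{ik\cdot\xi}+\ep\widetilde V'e^{-ik\cdot\xi}+\varrho,\qquad \sum_l(1+|l|)^2|\hat\varrho(l)|=O(\la^2\ep^2),
\end{equation}
where $u$, $\widetilde V$ and $\widetilde V'$ are envelopes.

\emph{Step 2: the forced wave.} Rotate the axes so that $k=(\la,0)$, and put $\mu=u_1$. We have
\[
\mathcal L\psi:=\curl(\pa_t+L_u)\nabla^\perp\psi=(\pa_t+u\cdot\nabla+d-\nabla^2)\nabla^2\psi+\nabla^\perp\psi\cdot\mathbf b,
\]
where $\mathbf b$ is $\nabla(\curl u+h)$ plus a constant vector. Therefore
\begin{equation}\label{conj}
e^{\mp i\la\xi_1}\mathcal Le^{\pm i\la\xi_1}
=-\la^4\Big[1\pm\frac{i(\mu-2\pa_1)}\la+\frac{\pa_t+u\cdot\nabla+d-\nabla^2}{\la^2}\Big]
\Big[1\mp\frac{2i\pa_1}\la-\frac{\nabla^2}{\la^2}\Big]+O(\la).
\end{equation}
The full expression is a polynomial in $\la$ with leading term $-\la^4$, and its coefficients map envelopes to envelopes. It can thus be inverted to any order by a finite Neumann series.

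Write $\widetilde Ve^{i\la\xi_1}=(i\la)^{-1}\nabla^\perp(Ze^{i\la\xi_1})$, where $Z$ is an envelope. Project the curl of \eqref{eq} onto the band around $k$. An envelope has Fourier tail $O(\la^{-\infty})$ outside $|l|<\la/2$, so \eqref{shape} gives
\[
e^{-i\la\xi_1}\mathcal L(Ze^{i\la\xi_1})=-\la^4(1+\mathcal E),\qquad \sup|\mathcal E|=O(\la\ep).
\]
By \eqref{conj}, $\mathcal E$ is an envelope. Interpolation then gives $\mathcal E=O(\la^{-3})$ with all derivatives. Inverting \eqref{conj}, we find
$Z=1-i\mu/\la+(4\pa_1\mu-\mu^2-d)/\la^2+O(\la^{-3})$. Hence $\widetilde V=V+O(\la^{-3})$, where
\begin{equation}\label{Vreal}
V_1=\frac{\pa_2\mu}{\la^2},\qquad V_2=1-\frac{i\mu}\la+\frac{3\pa_1\mu-\mu^2-d}{\la^2}.
\end{equation}

\emph{Step 3: the corrector.} Put $p=M_{12}(u)$ and $q=(M_{22}-M_{11})(u)$. Since $\curl\dv M=(\pa_1^2-\pa_2^2)p+\pa_1\pa_2q$, we have
\[
e^{i\la\xi_1}\curl\dv(e^{-i\la\xi_1}M(u))=-\la^2p-i\la(2\pa_1p+\pa_2q)+O(1).
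\]
A finite Neumann series for \eqref{conj} gives a function $\Phi$ such that $\mathcal L(\Phi e^{-i\la\xi_1})=\curl\dv(e^{-i\la\xi_1}M(u))+O(\ep^2)$ uniformly. It is a polynomial in $u$ and its space-time derivatives, and
\[
\Phi=\la^{-2}p+i\la^{-3}(\pa_2q-2\pa_1p+\mu p)+O(\la^{-4}).
\]
Set $\Psi=\nabla^\perp(\Phi e^{-i\la\xi_1})=Ye^{-i\la\xi_1}$. Up to $O(\la^{-3})$,
\[
Y_1=-\frac{\pa_2p}{\la^2},\qquad Y_2=-\frac{ip}\la+\frac{\pa_2q-\pa_1p+\mu p}{\la^2}.
\]
The field $(\pa_t+L_u)\Psi-\Pi\dv(e^{-i\la\xi_1}M(u))$ has curl $O(\ep^2)$ and mean $O(\la^{-\infty})$. It is therefore $O(\ep^2)$ in $H$.

Equation \eqref{eq} expresses the time derivatives of $u$ as polynomials in $v$. Thus $\Psi$ is a continuous polynomial map on $H^\infty$ with values in a finite-dimensional space of trigonometric polynomials, and $(\pa_t+L_v)\Psi=\D_{f_\la}\Psi$. Deleting the modes $|l|\le n$ of $\Psi$ changes $\D_{f_\la}\Psi$ by $O(\la^{-\infty})$. Truncating the argument of $\Psi$ at a sufficiently high frequency changes $\D_{f_\la}\Psi$ arbitrarily little on the compact set $\mathcal K_{f_\la}$. After these two changes, $\Psi$ is a corrector.

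\emph{Step 4: the mean stress.} Insert \eqref{shape} into $N[e^{-ik\cdot\xi}M](v)-(\pa_t+L_v)\Psi$. The terms of order $\ep^0$ cancel by Step 3. The terms containing $\varrho$ or at least two waves are $O(\la^2\ep^2)$ in $H^{-1}$. The terms containing $\widetilde V'$ have the form $\ep\Pi\dv(O(\la)e^{-2ik\cdot\xi})$, and so are $O(\ep\la^{-3})$ in $H^{-5}$. What remains is $\ep\Pi\dv$ applied to
\[
e^{-ik\cdot\xi}DM(u)[\widetilde Ve^{ik\cdot\xi}]-\widetilde V\otimes Y-Y\otimes\widetilde V.
\]
Replacing $\widetilde V$ by $V$ costs $O(\la^{-3})$, or $O(\la^{-2})$ if $M$ involves $\nabla v$. Up to $O(\la^{-3})$, the result is a matrix $\Sigma$ with
\[
\Sigma_{12}=\delta M_{12}+\frac{\pa_2p}{\la^2},\qquad
\Sigma_{22}-\Sigma_{11}=\delta M_{22}-\delta M_{11}+\frac{2ip}\la-\frac{2(\pa_2q-\pa_1p)}{\la^2}.
\]
We have $M^\pm=-q\pm2ip$ in the rotated axes. The rotation multiplies $z$, $\pa$ and $M^\pm$ by $\om^{-1}$, $\om$ and $\om^{\mp2}$, respectively. Undoing it turns \eqref{Vreal} and the last display into \eqref{V}--\eqref{Sm}, evaluated at $u$. Finally, replacing $u$ by $v$ changes $\Sigma$ by $O(\la^3\ep)$ in the uniform norm.
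\end{proof}

\begin{lemma}\label{rule}
In Lemma~\ref{wave}, suppose that $e^{-ik\cdot\xi}M$ is effective for all large $\la$. Suppose also that, coefficientwise, $\Sigma=\Sigma'_\la+\la^{-j}\Sigma_0+O(\la^{-j-1})$, where $\Sigma'_\la$ is effective and $\Sigma_0$ is independent of $\la$. Let $j\le2$, or $j\le1$ if $M$ involves $\nabla v$. Then $\Sigma_0$ is effective.
\end{lemma}
\begin{proof}
Let $\mathcal U\ni f_0$ be open and let $\eta>0$. Choose $n_0$ so that $f_\la\in\mathcal U$ for all large $\la$. The map $N_\la=\la^j(\ep^{-1}N[e^{-ik\cdot\xi}M]-N[\Sigma'_\la])$ is effective. By Lemma~\ref{wave}, for a large $\la$ there is a corrector $\Psi$ with $|N_\la-\D_f\Psi-N[\Sigma_0]|_f<\eta/2$ at $f=f_\la$. This inequality persists on an open subset of $\mathcal U$. That subset meets $\mathcal O(N_\la,\eta/2)$, and any common point lies in $\mathcal O(N[\Sigma_0],\eta)$.
\end{proof}

\subsection{Generation of all polynomial stresses}

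In each application of Lemma~\ref{rule}, $\Sigma_0$ is a Laurent polynomial in $\om$. Infinitely many directions $\om$ are available, so each of its coefficients is effective. Below, $a$ is an arbitrary trigonometric polynomial.

\emph{Step 1.} Let $a$ be real, and define $c$ by $ce^{-ik\cdot\xi}=(i/\la)\nabla^\perp(ae^{-ik\cdot\xi})$. Then
\[
c^+=i\om a-2\la^{-1}\pb a,\qquad c^-=-i\om^{-1}a+2\la^{-1}\pa a.
\]
For large $\la$, the constant map $\Psi=\frac12ce^{-ik\cdot\xi}$ is a corrector. Moreover, $\D_f\Psi$ is $N[e^{-ik\cdot\xi}M]$ plus a field independent of $v$, where $M=\frac12(v\otimes c+c\otimes v)=(zc^+,\bar zc^-)$. Hence $e^{-ik\cdot\xi}M$ is effective.

In \eqref{Sp}, the $v$-dependent terms of order $\la^{-1}$ cancel. Modulo terms independent of $v$, the coefficient of $\la^{-2}$ in $\Sigma^+$ is
\[
-\om^4\big(4a\pa\bar z-\tfrac14a\bar z^2+\bar z\pa a\big)-2\om^2a\big(\pa z-\tfrac14z\bar z\big)-\big(2a\pb z-\tfrac14az^2+z\pb a\big).
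\]
The same cancellation occurs in $\Sigma^-$, whose coefficient is the conjugate expression and contains no positive powers of $\om$. The coefficient of $\om^2$ shows that $\big(a(\pa z-\frac14z\bar z),0\big)$ is effective. By linearity, this also holds for complex $a$.

\emph{Step 2.} Take this last stress as $M$. Since $\pa(k\cdot\xi)=\la/(2\om)$,
\[
\delta M^+=a\Big[\Big(\pa+\frac{i\la}{2\om}\Big)V^+-\frac{\bar zV^++zV^-}4\Big]=-\frac{\la a}2+\frac{iaz}{2\om}+O(\la^{-1}).
\]
Lemma~\ref{rule} with $j=0$ shows that $(az,0)$ is effective.

\emph{Step 3.} For $M=(az,0)$, the leading term of $\Sigma$ is independent of $v$. The coefficient of $\la^{-1}$ is $\frac12(\om^2a\bar z,-\om^{-4}az)$, so $(a\bar z,0)$ is effective. By conjugation, every stress of degree at most one in $v$, without derivatives, is effective.

\emph{Step 4.} Suppose that this is known up to degree $j\ge1$. Call a stress \emph{good} if its product with every $a$ is effective. Take $M=(a\varphi,0)$, where $\varphi(z,\bar z)$ is a polynomial of degree at most $j$. In $\Sigma$, the terms of orders $1$ and $\la^{-1}$ are effective by the induction hypothesis. So are the terms containing $d$ or a derivative of $a$. Divide the remaining coefficient of $\la^{-2}$ by $ia$. Its coefficients in $\om$ are the following stresses, which are therefore good:
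\[
\begin{array}{ll}
\om^3:\ (\varphi_zA,\ 0),&
\om:\ \big(\pa\varphi-\varphi_{\bar z}A-\tfrac12z\bar z\varphi_z,\ 0\big),\\[3pt]
\om^{-1}:\ \big(\varphi_z\bar A+\tfrac12z\bar z\varphi_{\bar z},\ 0\big),\qquad&
\om^{-3}:\ -(\varphi_{\bar z}\bar A,\ \pa\varphi),\qquad \om^{-5}:\ (0,\ 2\pb\varphi).
\end{array}
\]
Here $\pa\varphi=\varphi_z\pa z+\varphi_{\bar z}\pa\bar z$, and similarly for $\pb\varphi$.

Let $\chi$ be any polynomial of degree at most $j-1$. The $\om^3$ entry shows that $(\chi A,0)$ is good. The conjugate of the $\om^{-5}$ entry shows that every $(\pa\varphi,0)$ is good. The $\om$ entry now gives $(z\bar z\chi,0)$, and then the $\om^{-1}$ entry gives $(\chi\bar A,0)$. The $\om^{-3}$ entry gives $(0,\pa\varphi)$, and hence $(\pb\varphi,0)$ by conjugation.

The only monomials of degree $j+1$ not divisible by $z\bar z$ are
\[
\bar z^{j+1}=\tfrac8j\,\pa(\bar z^j)-4\bar z^{j-1}A,\qquad z^{j+1}=\tfrac8j\,\pb(z^j)-4z^{j-1}\bar A,
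\]
and these are now good in the first component as well. Conjugation treats the second component and completes the induction.

To obtain \eqref{point}, use the stresses $a(\xi)\varphi(b\cdot v(\xi))E$ with $\varphi$ a polynomial, and let $a$ run through the Fej\'er kernels centered at $\xi_0$. Then approximate a smooth $\varphi$ by polynomials in $C^1$ on compact intervals. Both limits hold in $C^1$ on bounded subsets of $H^4$, with values in $H^{-5}$. \qed

\section{Proof of Theorem~\ref{thm1}}\label{appB}

\subsection{Chains and windows}

We treat pairs of solutions and tangent vectors together. In the \emph{pair case}, $y=(u,v)$, maps act componentwise, and $\pi y=u-v$. In the \emph{tangent case}, $y=u+\iota w$ and $\pi y=w$. In both cases $y$ has coefficients in a commutative algebra, so polynomial identities remain valid.

Fix integers $n,J\ge1$. Consider the real polynomials of degree at most $n$ in the modes $|l|\le n$, with zero constant term. Let $\mathcal Q_n$ be the unit sphere of this finite-dimensional space. A \emph{chain} consists of $Q\in\mathcal Q_n$ and sequences $(y_j,c_j)_{j\in\mathbb Z}$ with the following properties.
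\begin{itemize}
\item In the pair case, $y_j\in\A_f\times\A_f$, $c_j=1$ and $y_{j+1}=S^1y_j$.
\item In the tangent case, $y_j=u_j+\iota w_j$ with $u_j\in\A_f$ and $\|w_j\|_2\le1$. The multiplier $c_j$ is a power of two in $[2^{-J},2^J]$, and $y_{j+1}$ is obtained from $S^1y_j$ by the substitution $\iota\mapsto c_j\iota$.
\item In both cases, $\pi Q(S^ty_j)=0$ for all $j$ and all $t\in[0,1]$.
\end{itemize}
Chains form a compact metrizable space in the product topology, and the shift acts on it. By (F1) and smoothing, chains for forces $f_i\to f$ subconverge to chains for $f$.

Undoing the multipliers gives an entire solution $y(t)$ with $y(0)=y_0$ and at most exponential growth. The chain is \emph{trivial} if $\pi y\equiv0$. It is \emph{steady} if $u$ is steady and, in the pair case, $v$ is also steady.

A \emph{window} $W$ is specified by a point $\xi_0$, a vector $b$, a symmetric matrix $E$, nondegenerate compact intervals $I\subset\R$ and $T_0\subset[0,1]$, and $\tau\in(0,1]$. We take all these data rational, so there are countably many windows. Put $s(t)=b\cdot u(\xi_0,t)$, and let $\operatorname{grad}Q(u)\in H$ be the gradient of $Q$. A chain lies in $W$ if $s(T_0)\supset I$ and, for all $t\in T_0$,
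\[
\dot s\ge\tau,\qquad \big|E:\nabla(\operatorname{grad}Q(u))(\xi_0)\big|\ge\tau,\qquad
\begin{cases}b\cdot v(\xi_0,t)\notin\operatorname{int}I&\text{(pair case)},\\ |b\cdot w(\xi_0,t)|\ge\tau&\text{(tangent case)}.\end{cases}
\]
These conditions are closed, jointly in the force and the chain.

\begin{lemma}\label{cover}
Fix the case, $n$, $J$, a window $W$ and $\delta>0$. Let $B$ be the set of forces for which some shift-invariant probability measure on chains gives $W$ mass at least $\delta$. Then $B$ is closed and nowhere dense.
\end{lemma}

\begin{proof}
Closedness follows by taking weak limits of the measures. Suppose that $B$ contains a nonempty open set $\mathcal U$. Shrink $\mathcal U$ so that its forces, and all $S^ty_j$ with $t\in[0,1]$, are bounded in $H^{10}$. Constants denoted by $C$ depend only on $\mathcal U,n,J,W$.

\emph{Step 1: a family of forces.} Let $\ell$ be a large integer, to be fixed in Step 4, and let $\eta>0$ be small. Choose $\ell$ disjoint closed intervals of length $\eta$ in $\operatorname{int}I$. Choose smooth functions $\chi_i:\R\to[0,1]$ supported in them, each with maximum one. Put $\varphi_i=\chi_i$ in the pair case, and $\varphi_i(s)=\int_{-\infty}^s\chi_i$ in the tangent case. For a small constant $c_*\in(0,1]$, define
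\[
N_i(v)=c_*\varphi_i(b\cdot v(\xi_0))\,\Pi\dv(E\delta_{\xi_0}).
\]
We use the maximum norm on $\R^\ell$. Since the intervals are disjoint, along chains we have
\begin{equation}\label{Nbound}
\|\alpha\cdot N(y)\|_{-5}\le Cc_*|\alpha|,\qquad\alpha\in\R^\ell,
\end{equation}
independently of $\ell$ and $\eta$.

By Proposition~\ref{prop}, there are $f\in\mathcal U$ and real $g_i,\Psi_i$ with $\sum_i|g_i-\D_f\Psi_i-N_i|_f<\eta$. The same inequality holds for $f_a=f+a\cdot g\in\mathcal U$, when $a$ is in a small cube around the origin of $\R^\ell$. For a chain of $f_a$, put $Y_j=y_j-a\cdot\Psi(y_j)$.

\emph{Step 2: one time step.} Consider chains for $f_a$ and $f_{a'}$ with the same multiplier $c_0$, and suppose that
\begin{equation}\label{close}
|a-a'|\le\rho,\qquad |Q-Q'|\le\rho,\qquad \|Y_0-Y_0'\|_{-5}\le\rho,
\end{equation}
where $\rho\le\rho_0$. On $[0,1]$, put $\alpha=a-a'$, $\bar y=(y+y')/2$ and $\zeta=y-y'-\alpha\cdot\Psi(y)$.

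The maps $\Psi_i$ are Lipschitz in $H^{-5}$ on bounded sets, and $(\pa_t+L_{\bar y})(y-y')=\alpha\cdot g$. If the cube is small, it follows that $\|y-y'\|_{-5}\le C'\rho$ on $[0,1]$, where $C'$ depends on $g$ and $\Psi$. Shrinking the cube further, we obtain
\begin{equation}\label{convert}
\big\|(y-a\cdot\Psi(y))-(y'-a'\cdot\Psi(y'))-\zeta\big\|_{-5}=\|a'\cdot(\Psi(y)-\Psi(y'))\|_{-5}\le\eta\rho.
\end{equation}
A direct calculation gives
\[
(\pa_t+L_{\bar y})\zeta=\alpha\cdot\big[g-\D_{f_a}\Psi(y)+(L_y-L_{\bar y})\Psi(y)\big].
\]
By interpolation, $y-y'\to0$ in $H^9$ as $\rho_0\to0$. Hence, for small $\rho_0$,
\begin{equation}\label{zeta}
(\pa_t+L_{\bar y})\zeta=\alpha\cdot N(y)+\mathcal R,\qquad \|\mathcal R\|_{-5}\le C\eta\rho.
\end{equation}
In particular, $\|\zeta\|_{-5}+\|\pa_t\zeta\|_{-7}\le C\rho$.

By (F3), there is a finite-rank Fourier projection $P$ such that $1-P$ composed with the time-one propagator has norm at most $2^{-J}/16$ on $H^{-5}$. By \eqref{Nbound}, we may fix $c_*$ so that $\alpha\cdot N$ contributes at most $2^{-J}\rho/16$ to $\zeta(1)$. Neither choice depends on $\ell$ or $\eta$. The substitution $\iota\mapsto c_0\iota$ commutes with $\Psi$ and has norm at most $2^J$. For small $\eta$, \eqref{convert} and \eqref{zeta} therefore give
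\begin{equation}\label{step}
\|Y_1-Y_1'\|_{-5}\le C\rho,\qquad \|(1-P)(Y_1-Y_1')\|_{-5}\le\rho/4.
\end{equation}

\emph{Step 3: a window halves the uncertainty in the parameter.} Suppose in addition that the first chain lies in $W$. Let $q=\int_0^1\operatorname{grad}Q(y'+\vartheta(y-y'))\,d\vartheta$. This field has only modes $|l|\le n$, and it is bounded together with two time derivatives. Correctors have no such modes, so
\[
0=\pi\big[Q(y)-Q'(y')\big]=\pi\big[\ip q\zeta+(Q-Q')(y')\big].
\]
Differentiating in time and using \eqref{zeta}, we obtain
\[
\pi\ip q{\alpha\cdot N(y)}=G(t)+O(\eta\rho),\qquad
G=\pi\Big[\ip q{L_{\bar y}\zeta}-\ip{\dot q}\zeta-\frac d{dt}(Q-Q')(y')\Big].
\]
The bounds on $\zeta$ and $\pa_t\zeta$ show that $G$ is $C\rho$-Lipschitz in $t$. For small $\rho_0$, we may replace $q$ on the left by $\operatorname{grad}Q(y)$, at a cost $O(\eta\rho)$.

In the pair case, $N(v)=0$ on $T_0$. In the tangent case, the left side is
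\[
\ip{\operatorname{grad}Q(u)}{\alpha\cdot DN(u)w}+\ip{D\operatorname{grad}Q(u)w}{\alpha\cdot N(u)}.
\]
Its second term is $C\rho$-Lipschitz, because $\sum_i|\varphi_i'|\le1$. By the window conditions, in both cases we have on $T_0$
\[
\Lambda(t)\sum_i\alpha_i\chi_i(s(t))=\widetilde G(t)+O(\eta\rho),\qquad |\Lambda(t)|\ge c_*\tau^2,
\]
with $\widetilde G$ again $C\rho$-Lipschitz.

Compare a time at which $\chi_i(s(t))=1$ with a time at which $s(t)$ is an endpoint of the $i$th interval. These times differ by at most $\eta/\tau$. Hence $c_*\tau^2|\alpha_i|\le C\eta\rho$ for every $i$. For small $\eta$, this gives
\begin{equation}\label{half}
|a-a'|\le\rho/2.
\end{equation}

\emph{Step 4: counting.} Consider all pairs consisting of a point $a$ of the cube and a chain for $f_a$. A \emph{cell of size $\rho$ at time $j$} is a set of such pairs in which any two members satisfy \eqref{close}, with $Y_j$ in place of $Y_0$. By compactness, a finite number $\kappa_0$ of cells of size $\rho_0$ at time zero cover all the pairs.

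Split a cell at time $j$ according to the value of $c_j$, and according to whether the $j$th shift lies in $W$. Split it further so that $Q$ varies by at most $\rho/2$, and $PY_{j+1}$ by at most $\rho/4$. By \eqref{step}, at most $\kappa$ pieces are needed, with $\kappa$ independent of $\ell$ and $\eta$. Each piece is a cell of size $\rho$ at time $j+1$. By \eqref{half}, it is a cell of size $\rho/2$ if the $j$th shift lies in $W$. After $j$ steps there are at most $\kappa_0\kappa^j$ cells.

Every $f_a$ belongs to $B$. By Birkhoff's theorem, it has a chain that visits $W$ with frequency at least $\delta$. Thus, for all large $j$, the point $a$ belongs to the projection of a cell of size at most $\rho_02^{-\delta j/2}$. The union of these projections has outer Lebesgue measure at most
\[
\kappa_0\,\kappa^j\big(\rho_02^{-\delta j/2}\big)^\ell .
\]
Fix $\ell>2\delta^{-1}\log_2\kappa$ at the outset, and then choose $\eta$, the cube and $\rho_0$, in this order. The measures above are summable in $j$. By the Borel--Cantelli lemma the cube has measure zero, which is a contradiction.
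\end{proof}

From now on, $f$ lies outside the countably many sets $B$ obtained from both cases, all $n,J,W$, and all rational $\delta$. This is the residual set of Theorem~\ref{thm1}.

\subsection{Recurrent chains}

Call a chain \emph{recurrent} if its forward shifts return to each of its neighborhoods with positive upper frequency. By Birkhoff's theorem, applied to a countable base, every invariant probability measure is carried by recurrent chains. Shifts and continuous equivariant images of recurrent chains are recurrent.

\begin{lemma}\label{recur}
Every recurrent chain is trivial or steady.
\end{lemma}

\begin{proof}
Take a recurrent chain that is neither, and put $w=\pi y$. We first show that the open set
\[
O=\{(\xi,t):\ \pa_tu\ne0,\ w\ne0\}
\]
is nonempty, after exchanging $u$ and $v$ if necessary.

In the pair case, suppose that $\pa_tu=\pa_tv=0$ wherever $w\ne0$. Then $\pa_t|w|^2=0$ everywhere, so the zero set of $w$ is fixed and $\pa_tw=0$. Thus $L_{(u+v)/2}w=0$ at each time. By (F4), $w\ne0$ on a dense set. Both solutions are then steady, contrary to assumption.

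In the tangent case, suppose that $O$ is empty. By analyticity, for each $\xi$ either $\pa_tu(\xi,\cdot)\equiv0$ or $w(\xi,\cdot)\equiv0$. Hence $u(t)\otimes w(t)=u(0)\otimes w(t)$, and $\pa_tw+L_{u(0)}w=0$. The operator $L_{u(0)}$ is sectorial with compact resolvent, and $w$ grows at most exponentially in the past. Therefore $w$ lies in a finite-dimensional spectral subspace, and
\begin{equation}\label{span}
\text{the complex span of }\{w(t):t\in\R\}\text{ contains an eigenvector of }L_{u(0)}.
\end{equation}
This eigenvector vanishes on the nonempty open set of points $\xi$ with $\pa_tu(\xi,\cdot)\not\equiv0$. That contradicts (F4).

Call $Q$ \emph{active} if $\operatorname{grad}Q(u(t))$ is a nonconstant field for some $t$. Its symmetric gradient is then analytic in $(\xi,t)$ and not identically zero, so it is nonzero somewhere in $O$. Choosing rational data near that point, we find a window whose interior contains a shift of the chain. By recurrence, a limit of empirical measures gives this window positive mass. This contradicts the choice of $f$. Hence no recurrent chain with $O\ne\emptyset$ has an active $Q$.

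We may assume that $Q$ depends on some mode $l\ne0$. Indeed, if $Q$ depends only on $U$, replace it by its time derivative $\frac{dQ}{dU}\,(-dU+\ip f{e_1}+\ip v{Ke_1})$, given by \eqref{mean}. Here and below, we drop constant terms, normalize and enlarge $n$ when a polynomial is used in a chain. Since $Q$ is not active, its partial derivative in that mode is a nonzero polynomial that vanishes along $u$.

Among the nonzero polynomials of finitely many modes that vanish along $u$, choose one, $R$, of least degree. If $R$ depends on a mode $l\ne0$, it is active by minimality. Otherwise $U$ is constant in time. By \eqref{mean}, so is the active functional $\ip u{Ke_1}$, and we take this functional as $R$. In either case $R$ is active and constant along $u$.

For small $c>0$, the solution $u+\iota c\,\pa_tu$ defines a recurrent tangent chain with polynomial $R$ and multipliers one. Its set $O$ is nonempty. This is the situation already excluded.
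\end{proof}

\subsection{Conclusion}

\emph{Necessity.} Suppose that $X$ recovers the dynamics. Letting $m\to\infty$ in \eqref{rec} for two steady states gives (T1). Suppose next that $u$ is steady, $L_u\phi=\sigma\phi$ and $DX(u)\phi=0$. Linearize \eqref{rec} at $u$, in the directions $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$. This gives $e^{-m\Delta\operatorname{Re}\sigma}\|\phi\|_2\le Ce^{-\gamma m\Delta}\|\phi\|_2$ for all $m$. Taking $\gamma>\operatorname{Re}\sigma$ forces $\phi=0$, which proves (T2).

\emph{Sufficiency.} Suppose that $X$ passes the test. Let $Q$ be a normalized nonzero component of $X-X(0)$, and call a chain an \emph{$X$-chain} if $\pi X(y(t))\equiv0$. A steady $X$-chain is trivial. This follows from (T1) in the pair case, and from (T2) and \eqref{span} in the tangent case. By Lemma~\ref{recur},
\begin{equation}\label{star}
\text{every invariant probability measure on $X$-chains is carried by trivial chains.}
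\end{equation}
Fix $\gamma>0$, and write $\|\cdot\|=\|\cdot\|_2$.

\emph{Step 1: unobserved tangent vectors decay.} We claim that there is an integer $T\ge1$ with the following property. If $w$ is a linearized solution along a solution $u$ on $\A_f$, and $DX(u)w=0$ on $[0,T]$, then
\begin{equation}\label{decay}
\|w(T)\|\le\tfrac14e^{-\gamma T}\|w(0)\|.
\end{equation}
Suppose that for each $T$ there is a counterexample, with $\|w(0)\|=1$. Choose integers $J\ge i$ with $2^{i-1}\ge e^\gamma$ and $\|DS^1\|\le2^J$ on $\A_f$. Put $r_0=1$, and let $r_{j+1}$ be the least power of two that is at least $\max(2^{-i}r_j,\|w(j+1)\|)$. The points $u(j)+\iota w(j)/r_j$ form a finite piece of a tangent $X$-chain, with multipliers $r_j/r_{j+1}$.

Whenever $r_{j+1}>2^{-i}r_j$, we have $\|w(j+1)\|/r_{j+1}\ge\frac12$. If this happens at $T'$ of the $T$ steps, then
\[
2^{-iT+(i+J)T'}\ge r_T>\tfrac14\,2^{-(i-1)T}.
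\]
Hence $T'\ge(T-2)/(i+J)$. Average along these pieces and let $T\to\infty$. A weak limit is an invariant measure on $X$-chains that gives positive mass to $\{\|w_0\|\ge\frac12\}$. This contradicts \eqref{star}.

It follows that there is no sequence of pairs of solutions, with initial values approaching $\A_f$ and differences $w_i$, such that
\begin{equation}\label{dagger}
0<\|w_i(0)\|\to0,\qquad \|w_i(T)\|\ge\tfrac12e^{-\gamma T}\|w_i(0)\|,\qquad \max_{[0,T]}|x_i-x_i'|=o(\|w_i(0)\|).
\end{equation}
Indeed, by (F3), a subsequence of $w_i/\|w_i(0)\|$ would converge, weakly at time zero and strongly afterwards, to a linearized solution violating \eqref{decay}.

\emph{Step 2: solutions on the attractor are distinguished.} Let $v,v'$ be solutions on $\A_f$ with $x=x'$ on an interval. By (F2), $x=x'$ at all times. Put $w=v-v'$. Since \eqref{dagger} is impossible, there is $r_*>0$ such that $\|w(t)\|\le r_*$ implies $\|w(t+T)\|\le\frac12\|w(t)\|$.

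If $w(0)\ne0$, it follows that $\|w(-jT)\|>r_*$ for all large $j$. Averaging along the backward orbit then gives an invariant measure on pair $X$-chains that contradicts \eqref{star}. Hence $v(0)=v'(0)$.

\emph{Step 3: the sampled estimate.} We claim that, for some integer $i$,
\begin{equation}\label{one}
\|w(T)\|\le\tfrac12e^{-\gamma T}\|w(0)\|+i\max_{t\in\Gamma}|x(t)-x'(t)|
\end{equation}
whenever both solutions start within $1/i$ of $\A_f$ and $\Gamma$ is a finite $1/i$-dense subset of $[0,T]$.

Otherwise, take a counterexample for each $i$. Then $|x_i-x_i'|\le C\|w_i(0)\|/i$ on $\Gamma_i$. The function $x_i-x_i'$ is $C\|w_i(0)\|$-Lipschitz in time, so it is $o(\|w_i(0)\|)$ on all of $[0,T]$. Since \eqref{dagger} is impossible, $\|w_i(0)\|$ stays away from zero. A subsequence of the initial values thus converges to two distinct points of $\A_f$ whose outputs agree on $[0,T]$. This contradicts Step 2.

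Finally, take $\Delta_0=1/i$, and let $\mathcal V$ be the $1/i$-neighborhood of $\A_f$. Iterate \eqref{one} over the $\lfloor m\Delta/T\rfloor$ consecutive intervals of length $T$ that end at $t$, with the sampling times as $\Gamma$. The factors $\frac12$ make the resulting sum geometric. On the remaining interval, which is shorter than $T$, use the Lipschitz bound for the semiflow. This yields \eqref{rec}. \qed

\section{Proof of Theorem~\ref{thm2}}\label{appC}

By Theorem~\ref{thm1}, it suffices to prove that the test is passed on a residual set. We use transversality in the force, as in the generic theory of steady states \cite{FT}. Take $n$ at least as large as the highest frequency of $e$.

For an integer $i\ge1$, let $B_i'$ be the set of forces that have steady states $u,v$ with $\|u-v\|_2\ge1/i$ and $\ip{u-v}e=0$. Let $B_i''$ be the set of forces that have a steady state $u$ and an eigenpair $L_u\phi=\sigma\phi$ with $|\sigma|\le i$, $\|\phi\|_0=1$ and $\ip\phi e=0$. By elliptic regularity, these configurations subconverge when the forces converge. Hence both sets are closed, and we must show that they have empty interior.

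Suppose that one of them has an interior point. By Proposition~\ref{prop} and Baire's theorem, we may choose an interior point $f$ that lies in $\mathcal O(N,\eta)$ for all $\eta>0$ and all
\begin{equation}\label{linear}
N(v)=\Pi\dv(e^{il\cdot\xi}v_jE),\qquad l\in\mathbb Z^2,\quad j=1,2,
\end{equation}
where $E$ runs through a basis of the symmetric matrices. On the complexified spaces, with $u,v,\phi\in H^2$, consider the holomorphic maps
\begin{align*}
\Gamma'(g,u,v)&=\big(F_{f+g}(u),\ F_{f+g}(v),\ \ip{u-v}e\big),\\
\Gamma''(g,u,\sigma,\phi)&=\big(F_{f+g}(u),\ (L_u-\sigma)\phi,\ \ip\phi e,\ \ip\phi{\bar\phi_0}-1\big).
\end{align*}
Here $\phi_0$ is the eigenvector of the configuration near which we work. For fixed $g$, both maps are Fredholm of index $-1$. We show that their full derivatives are onto at every configuration over $f$. The ranges are closed and of finite codimension, so it suffices to examine their annihilators.

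\emph{The map $\Gamma'$.} Varying $g$ shows that an annihilator has the form $(p,-p,c)$. Varying $u$ and $v$ gives $L_u^*p=L_v^*p=ce$, so $p$ is smooth. At a steady state, $\D_f\Psi(u)=L_u\Psi(u)$. This field is annihilated by $p$, because $\ip{\Psi(u)}e=0$, and the same holds at $v$. Approximating the maps \eqref{linear} by $g-\D_f\Psi$, we obtain $\ip p{N(u)-N(v)}=0$ for all of them. This means that
\[
(\nabla p+\nabla p^{\mathsf T})\otimes(u-v)=0.
\]

\emph{The map $\Gamma''$.} Varying $g$, and varying $\phi$ in its own direction, shows that an annihilator has the form $(0,p,-c,0)$. Varying $\phi$ and $u$ gives
\[
(L_u^*-\sigma)p=ce,\qquad \ip p{\dv(\zeta\otimes\phi+\phi\otimes\zeta)}=0\quad\text{for all }\zeta\in H^2.
\]
The derivative of $\D_f\Psi$ at $u$ in the direction $\phi$ is
\[
(L_u-\sigma)D\Psi(u)\phi+\Pi\dv\big(\Psi(u)\otimes\phi+\phi\otimes\Psi(u)\big),
\]
and $p$ annihilates both terms. Small multiples of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ occur as tangent vectors at $u$ in $\mathcal K_f$. Hence $\ip p{DN(u)\phi}=0$ for all the maps \eqref{linear}, that is,
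\[
(\nabla p+\nabla p^{\mathsf T})\otimes\phi=0.
\]

For both maps, (F4) now gives $\nabla p+\nabla p^{\mathsf T}=0$, so $p$ is constant. In case (Z), this means that $p=0$. In case (M), $p=c'e_1$, and the adjoint equation becomes $c'(d-\sigma)e_1-c'Ke_1=ce_1$, with $\sigma=0$ for $\Gamma'$. Since $Ke_1$ is nonzero and has zero mean, $c'=0$. Thus $p=0$ and $c=0$ in all cases, and the derivatives are onto.

By compactness, finitely many real fields $g_1,\dots,g_\ell$ suffice for surjectivity near all the configurations over $f$. Restrict $g$ to $a\cdot(g_1,\dots,g_\ell)$, with $a\in\mathbb C^\ell$. Near these configurations, the zero sets are then complex manifolds of dimension $\ell-1$. The holomorphic image of such a manifold in $\mathbb C^\ell$ is contained in countably many complex submanifolds of dimension at most $\ell-1$ \cite{Chirka}. Each of these lies locally in the zero set of a nonzero holomorphic function, and so it meets $\R^\ell$ in a null set.

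On the other hand, $f$ is an interior point. Every small real $a$ therefore has a configuration, and by compactness that configuration lies in one of these zero sets, after rescaling $\phi$. This contradiction completes the proof. \qed

\end{document}
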